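# Simultaneous Approximation of Latency and Mileage for Ride and Delivery Fleets in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A ride or delivery service wants short latencies for its clients, a small total distance for its fleet, and balanced workloads for its drivers. We study these goals for any number of identical vehicles and depots in an undirected graph, with point-to-point requests of given durations served one at a time. Without release times, we show that one schedule is within an absolute constant of optimal for every monotone symmetric norm of the latencies and, at the same time, for every such norm of the distances driven. A randomized algorithm finds it in expected time linear in the input size, up to factors polylogarithmic in that size and in the largest input number.

With release times at most $T$, the goals conflict. For every integer $\alpha\ge2$, we obtain factors $O(\alpha)$ for latency and $O(1+\log T/\log\alpha)$ for distance in the same time, and show that this trade-off is optimal up to constants. Our constants are large and not optimized.

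## 1 Introduction

A dispatcher for taxis or couriers answers to three parties. Clients want to be served early, the platform pays for the distance driven, and drivers want the work shared evenly. These interests appear to pull apart. Sending out more vehicles reduces latency but adds distance, while the shortest plan may leave all the work to one driver.

Das, Gollapudi, Kim, Panigrahi and Swamy [9] gave constant-factor approximations for total latency with point-to-point requests and release times. Their algorithms rest on large linear programs, so their experiments use a faster heuristic with no proven guarantee. They found that this heuristic, although designed for latency, also did well on total distance and on balance among drivers.

This leaves two questions. Does every instance have a schedule that is nearly optimal for all three parties? Can a constant approximation, even for total latency alone, be computed in about the time needed to read the road network? Without release times, we answer both positively with one algorithm. With release times, the second answer remains positive, and we determine the worst-case trade-off in the first.

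### 1.1 Our Contributions

Throughout, the graph is undirected and ride durations are part of the input. As in [9], latency is measured from time zero. A vehicle's *mileage* is its total driving time, loaded or empty.

1. (Section 3) Given a length $t$ and point requests, we find routes of length $O(t)$ that visit **at least as much request weight** as the best routes of length $t$. The expected running time is near-linear for any number of depots.
2. (Section 4) Without release times, we compute in near-linear expected time **one schedule that is a constant approximation for all norms of latency and all norms of mileage**. Here "all" means monotone and symmetric. This includes total latency, makespan, total distance and maximum workload. The schedule also approximates weighted total latency and every latency percentile.
3. (Section 5) With release times, we keep the constant guarantee for latency and determine the necessary loss in mileage up to a constant.

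| | Latency | Mileage | Time |
|---|---|---|---|
| [9], no release times | total: $25.488+\epsilon$ | no guarantee | polynomial |
| [9], release times | total: $41.184+\epsilon$ | no guarantee | polynomial |
| Theorem 7, no release times | all norms: $O(1)$ | all norms: $O(1)$ | near-linear |
| Theorem 10, release times | all norms: $O(\alpha)$ | all norms: $O(1+\log T/\log\alpha)$ | near-linear |

*Table 1: Guarantees for multi-depot fleets with point-to-point requests.*

We know of no earlier proof that such simultaneous schedules exist for multiple depots. Nor do we know an earlier near-linear-time constant approximation for multi-depot minimum latency, even with point requests. Our constants are far larger than those of [9], and we make no claim about practical performance.

*Latency versus mileage.* Latency algorithms work in phases of geometrically growing length. With many depots, each phase can cost as much distance as an entire optimal plan. We let a vehicle take part in a phase of length $t$ only after it claims $\Omega(t)$ unused length from one fixed spanning forest. Every vehicle that could still be useful succeeds in making a claim, and its claim pays for all its work in that phase.

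### 1.2 Related Work

Blum et al. [5] introduced geometric phases for minimum latency. Chaudhuri et al. [6] obtained the ratio $3.592$ for one vehicle, and Archer, Levin and Williamson [1] studied faster algorithms. For multiple depots, Chekuri and Kumar [7] use a greedy method that solves a tree problem for each vehicle in each phase. Post and Swamy [21] obtain $8.497$ by linear programming. Approximation schemes are known for one vehicle on trees and in Euclidean space [22, 23].

For one vehicle, Golovin et al. [13] approximate all latency norms at once. Farhadi et al. [11] study $\ell_p$ latency for one and several vehicles. On the drivers' side, Even et al. [10] approximate min-max tree cover by cutting a spanning forest and matching the pieces to depots. Kaul et al. [17] approximate all norms of tree cover at once, also with depots, but do not consider latency. Our result is similar in spirit to the shallow-light trees of [18], which balance root distances against total length. Workload equity in routing is surveyed in [19].

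We use the cutting and matching idea of [10], a greedy analysis in the style of [7], Bird's cost shares [4], and multiplicative weights [2]. Lemma 4 measures progress by deleted edges, as in randomized maximal matching [16]. Lemma 5 modifies the moat-growing method of Goemans and Williamson [12], for which fast implementations are known [8, 14]. These two lemmas let us avoid sparse covers [3], which in general graphs trade constant stretch against polynomial overlap.

## 2 Problem Formulation

Let $G$ be a connected undirected graph with $m$ edges of positive integer length, and let $c$ be its shortest-path metric. There are $k$ unit-speed vehicles at depots $r_1,\dots,r_k$, not necessarily distinct. Each of the $n$ requests has a source $s_j$, a destination $d_j$, and three integers: a duration $p_j\ge c(s_j,d_j)$, a weight $w_j\ge1$, and a release time $T_j\ge0$. As in [9], we assume $c(r_i,s_j)+p_j\ge1$ for all $i,j$. The model of [9] is the case of a complete graph with $p_j=c(s_j,d_j)$ and $w_j=1$.

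A *schedule* partitions the requests into $k$ ordered lists. For each request on its list, a vehicle drives to $s_j$ along a shortest path, waits until $T_j$ if necessary, and reaches $d_j$ after a further $p_j$ time units. The time $C_j$ of this arrival is the *latency* of $j$. The *mileage* $L_i$ is the time vehicle $i$ spends driving, including its rides.

Let $W(t)=\sum_{j:C_j\le t}w_j$, and let $\mathrm{top}_\ell(L)$ be the sum of the $\ell$ largest mileages. Starred quantities refer to a comparison schedule. A schedule is

- **$\rho$-prompt** if $W(\rho t)\ge W^*(t)$ for every comparison schedule and every $t$;
- **$\rho$-frugal** if $\mathrm{top}_\ell(L)\le\rho\,\mathrm{top}_\ell(L^*)$ for every comparison schedule and every $\ell$.

Promptness gives $\sum_jw_jf(C_j/\rho)\le\sum_jw_jf(C_j^*)$ for every nondecreasing $f$. With unit weights it bounds the sorted latency vector coordinatewise, and hence every monotone symmetric norm of it. By weak majorization, frugality gives a $\rho$-approximation for every monotone symmetric norm of $L$.

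A *point instance* has positive integer edge lengths and no release times. Its requests are distinct non-depot vertices, served by visiting them. The next lemma is the backtracking reduction of [9], adapted to graphs.

**Lemma 1.** *An instance without release times can be converted in linear time to a point instance whose $\rho$-prompt, $\rho$-frugal schedules are $5\rho$-prompt and $5\rho$-frugal for the original instance.*

*Proof.* Represent $j$ by a new leaf attached to $s_j$ by an edge of length $p_j+1/n$. Fix a schedule, and let $C'_j$ be its latencies in the new instance. For consecutive requests $j,j'$ we have $|c(s_j,s_{j'})-c(d_j,s_{j'})|\le p_j$. Summing along a route gives
$$C_j\le C_j'\le3C_j+2\le5C_j.$$
The mileage of a nonempty route is its last latency, so it obeys the same bounds. Finally, scale all lengths by $n$. ∎

**Notation.** Put $N=m+n+k$. The notation $\tilde O$ hides factors polylogarithmic in $N$ and in the largest input number. Our randomized algorithms are always correct, and their time bounds hold in expectation. A *tour* of a vehicle is a closed walk from its depot, stored as a list of requests. For a function $u$ and a set $S$, write $u(S)=\sum_{j\in S}u_j$.

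## 3 Covering Framework

This section concerns point instances. For nonnegative integer request weights $u$, let $\mathrm{opt}_u(t)$ be the largest weight that can be visited when each vehicle walks at most $t$ from its depot.

**Theorem 2.** *There is an absolute integer constant $\kappa$ with the following property. Given $u$ and $t\ge1$, one can compute in time $\tilde O(N)$ a tour of length at most $\kappa t$ for each vehicle, such that the tours together visit weight at least $\mathrm{opt}_u(t)$.*

We first pack requests into bundles and match these to vehicles, which collects a constant fraction of the optimum. We then recover the missing weight.

### 3.1 Sizes and Pieces

Let $H$ be a set of requests. Contract all depots to a root, and take a minimum spanning tree of the resulting metric on $H$ and the root. Mehlhorn's algorithm [20] finds a minimum spanning tree of the shortest-path metric on any given vertex set in time $\tilde O(N)$.

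No tree edge between two requests represents a path through the root, since it would be longer than both of their root edges. So undoing the contraction gives trees rooted at depots. Assign each depot's tree to one vehicle located there, its *keeper*. The *size* $a_j$ of $j\in H$ is the length of its parent edge.

**Lemma 3 (Bird [4]).** *A walk of length $L$ from a depot visits requests of $H$ of total size at most $L$. In particular, $a_j\le c(r_i,j)$ for every vehicle $i$.*

*Proof.* Delete the parent edges of the visited requests. Every component not containing the root contains a visited request. Adding the walk, shortcut to those requests, therefore restores connectivity. Minimality of the tree gives the bound. ∎

Traverse each depot's tree depth-first, starting and ending at the depot. Regard the traversal as a curve along the edges of the graph, parametrized by length, and call it a *line*. Request $j$ *owns* the two intervals in which its parent edge is traversed. Its *position* is the end of the first of these intervals.

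A *$t$-piece* is the part of a line with parameter in $((h-1)t,ht]$, for some integer $h\ge1$. The last piece of a line ends at the depot. All other pieces have length exactly $t$ and are called *full*. From any point of a $t$-piece, a closed walk of length at most $2t$ visits every request positioned in it. By Lemma 3,
$$c(r_i,x)\le 2c(r_i,j)\quad\text{for every point $x$ owned by $j$.}\tag{1}$$

### 3.2 Matching

**Lemma 4.** *Given $O(N)$ items and vehicles located at vertices, and a radius $r$, one can compute in time $\tilde O(N)$ a matching such that matched pairs are within distance $3r$, and no unmatched item is within distance $r$ of an unmatched vehicle.*

*Proof.* Let $\mathcal E$ be the set of pairs, consisting of an unmatched item and an unmatched vehicle, that are within distance $r$. We never construct this bipartite graph. One multi-source shortest-path computation tests whether it is empty. Its positive degrees fall into $h=O(\log N)$ classes $[d,2d)$, where $d$ is a power of two. While $\mathcal E\ne\emptyset$, perform the following round on the unmatched objects.

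1. Choose two classes $d_1,d_2$ independently and uniformly. Sample each item with probability $1/(40d_2)$ and each vehicle with probability $1/(40d_1)$, independently.
2. Each vehicle joins the *cell* of its nearest sampled item, if that item is within $r$. Likewise, each item joins the cell of its nearest sampled vehicle, if that vehicle is within $r$.
3. Whenever a sampled item $x$ and a sampled vehicle $y$ lie in each other's cells, match the smaller cell into the larger by a uniformly random injection.

A round takes two shortest-path computations. Each matched pair is within $3r$, by way of $x$ and $y$.

For some $d_1,d_2$, the set $\mathcal E'$ of edges with item degree in $[d_1,2d_1)$ and vehicle degree in $[d_2,2d_2)$ has size at least $|\mathcal E|/h^2$. Suppose these classes are chosen, and put $\delta=1/(4h^2)$. Call an edge of $\mathcal E'$ *good* if each endpoint has at least a $\delta$ fraction of its edges in $\mathcal E'$. At most $2\delta|\mathcal E|\le|\mathcal E'|/2$ edges of $\mathcal E'$ are not good.

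Condition on both ends of a good edge $xy$ being sampled. An $\mathcal E'$-neighbor of $x$ fails to join $x$ only if it has another sampled neighbor, which has probability at most $1/20$. The same holds for $y$. By Markov's inequality, with probability at least $1-2(1/20+1/10)=0.7$, both of the following occur:

- $x$ and $y$ lie in each other's cells;
- each of them has at least half of its $\mathcal E'$-neighbors in its cell.

The two cells then contain at least $\delta^2d_1d_2/4$ pairs of such neighbors. Each pair has degree sum at least $d_1+d_2$. It is matched with probability at least $1/(2d_1+2d_2)$, because the cells have sizes below $2d_1$ and $2d_2$. The objects matched through $xy$ therefore have expected degree sum $\Omega(\delta^2d_1d_2)$.

Multiply by the sampling probability $1/(1600d_1d_2)$ and sum over good edges. Including the probability $1/h^2$ of choosing the right classes, a round removes $\Omega(|\mathcal E|/h^8)$ edges in expectation. The expected number of rounds is thus $O(\log^9N)$. ∎

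### 3.3 Bundles

**Lemma 5.** *Let $t\ge1$ be a power of two, and let each vertex have a prize $\pi_v\ge0$. In time $\tilde O(N)$ one can compute sets of vertices of positive prize, called bundles, such that:*

*(i) each bundle has prize at least $t/4$ and diameter at most $30t$, and comes with a closed walk of length at most $124t$ that visits it;*

*(ii) each vertex lies in at most two bundles;*

*(iii) on every walk of length at most $t$, the unbundled vertices have total prize at most $5t$.*

*Proof.* Make each vertex of prize at least $t/4$ a bundle by itself, and reset its prize to zero.

*Growth.* We grow a forest $F$, initially without edges. Its components are called *clusters*, and each is *active*, *dead* or *frozen*. Initially all are active. A vertex is *live* if it has never belonged to a dead cluster.

Divide the time interval $[0,t]$ into rounds of lengths $\Delta_0=1$ and $\Delta_i=2^{i-1}$ for $i\ge1$. At the start of round $i$, each active cluster pays $\Delta_i$ from the unspent prizes of its live vertices. If it cannot, it forfeits those prizes and dies.

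During a round, each active cluster colors every edge leaving it at unit rate. Whenever an edge leaving an active cluster is fully colored, we add it to $F$ and merge its two clusters. Simultaneous events are handled one at a time. Each cluster is kept as a rooted tree. The outcome of a merge is as follows.

- If the other cluster is frozen, the union is frozen. The active cluster is recorded as a *unit*. Its *parent* is the unit containing the other end of the edge.
- Otherwise, if the union has height at least $2t$, it is frozen and recorded as a *root unit*. We *mark* two of its vertices at distance at least $2t$ in $F$.
- Otherwise, the union is active.

At time $t$, all remaining active clusters also become root units. Every vertex that is still live lies in a unit, and every unit contains such a vertex. Edges of $F$ have length at most $2t$. Active and dead clusters have diameter less than $4t$ in $F$. Hence root units have diameter at most $10t$, and other units have diameter at most $4t$.

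*Vertices that die have little prize on short walks.* Let $P$ be a walk of length at most $t$. Let $n_i$ count the active clusters that contain a live vertex of $P$ just before the payments of round $i$. A vertex of $P$ that dies pays or forfeits its whole prize through these clusters. The total prize of such vertices is therefore at most $\sum_i\Delta_in_i$.

Edge lengths are at least one, so $n_0\le2t$. For $i\ge1$, at least $n_i$ active clusters meet $P$ throughout round $i-1$. If $n_i\ge2$, each of them colors an edge of $P$. Thus $\sum_{i\ge1}\Delta_{i-1}(n_i-1)^+\le t$. Since $\Delta_i\le2\Delta_{i-1}$,
$$\sum_i\Delta_in_i\le2t+2t+t=5t.$$
So (iii) will follow once all live vertices of positive prize are bundled.

*Dense trees.* For a unit $Q$, consider the subtree of $F$ formed by $Q$ and its children. We claim that it has a subtree $Y_Q$ that contains all its marked vertices and all its vertices that are live at the end, and satisfies
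$$c(Y_Q)\le2\pi(Y_Q).\tag{2}$$

Start with the whole subtree. Repeatedly delete any set that was once a dead cluster, has no marked vertex, and is left by exactly one remaining edge. The result $Y$ is a tree containing all the required vertices.

At any time $\tau$, contract the clusters meeting $Y$. This gives a tree with at most two inactive leaves. Indeed, before $Q$ freezes, every inactive leaf is dead and so contains a marked vertex. Afterwards, exactly one frozen cluster meets $Y$, and it contains any marked vertices. The active clusters meeting $Y$ therefore have average degree at most two. If $A(\tau)$ is their number, then $c(Y)\le2\int_0^tA(\tau)\,d\tau$.

An active cluster $S$ meeting $Y$ during round $i$ lies within $Q$ or one of its children. It contains a cluster that paid $\Delta_i$ at the start of that round. The vertices that made this payment belong to $Y$: any dead cluster containing one of them dies later, so it contains $S$ and cannot have been deleted. Hence $\Delta_iA(\tau)$ is at most the amount paid by vertices of $Y$ in round $i$. Summing over rounds proves (2).

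To compute $Y_Q$, minimize $c(Y)-2\pi(Y)$ over subtrees containing the required vertices. This is a linear-time dynamic program on a tree.

For a root unit, $\pi(Y_Q)\ge t$. If the unit has marked vertices, this follows from (2). Otherwise its live vertices have paid at least $\sum_i\Delta_i=t$.

*Groups.* Process the units from children to parents. The *group* of $Q$ is the union of $Y_Q$ with the unfinished groups of its children. It is *finished* if its prize is at least $t$, as is always the case at a root unit.

Each group is a tree, since $Y_Q$ shares a live vertex with the tree of each child. A vertex lies in at most two trees $Y_Q$. It therefore lies in at most two finished groups, and by (2) a group of prize $\Pi$ has length at most $4\Pi$. Unfinished groups thus have length below $4t$. Since $Y_Q$ has diameter at most $22t$, every group has diameter at most $30t$.

*Cutting the groups.* Take a finished group of prize $\Pi\ge t$, and list its vertices in depth-first order. The list has length at most $8\Pi$. Cut it into at most $\Pi/(4t)+1\le5\Pi/(4t)$ segments of length at most $32t$.

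Scan each segment, cutting off a *block* whenever the accumulated prize reaches $t/4$. This leaves one remainder of prize below $t/4$ per segment. The remainders hold at most $5\Pi/16$ in total, and each block holds less than $t/2$. So there are at least $11\Pi/(8t)$ blocks, which exceeds the number of remainders.

Join each remainder to a different block, and drop vertices of prize zero. The resulting blocks are the bundles. Each has a closed walk of length at most $2\cdot32t+2\cdot30t=124t$. This proves (i)–(iii).

*Running time.* Keep the times at which edges become fully colored in a heap. An edge's time changes only when an endpoint changes status, and a vertex changes status at most three times per round. At a merge, re-root the cluster with fewer vertices and recompute its labels and depths. There are $O(1+\log t)$ rounds, so the total time is $\tilde O(N)$.

Precision is not an issue. Deaths occur at integer times, and by induction so do reactivations. All event times are therefore multiples of $1/2$. ∎

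### 3.4 Proof of Theorem 2

At the cost of a factor two, assume that $t$ is a power of two. Put $\gamma=81$ and $t'=310t$.

**Lemma 6.** *In time $\tilde O(N)$ one can compute tours of length at most $t'$, one per vehicle, that visit weight at least $\mathrm{opt}_u(t)/\gamma$.*

*Proof.* Let $\lambda$ decrease through the powers of two, from the smallest one that is at least the total weight down to $1/8$. For each $\lambda$, do the following.

1. Apply Lemma 5 with prize $u_jt/\lambda$ on each request not yet bundled, and prize zero elsewhere.
2. Locate each new bundle at one of its requests. Match the new bundles to unused vehicles by Lemma 4, with radius $31t$.

A matched vehicle visits its bundle by a tour of length at most $186t+124t=t'$. Let $\lambda_i$ be the value at which vehicle $i$ is matched, or zero if it never is. By (i) and (ii), the visited weight $X$ is at least $\sum_i\lambda_i/8$.

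Consider vehicle $i$'s walk in an optimal solution. By Lemma 4, every bundle that meets this walk and is formed at a value $\lambda>\lambda_i$ is matched. If $i$ is never matched, these bundles contain all the weight on the walk, by (iii) with $\lambda=1/8$ and integrality. Otherwise, the rest of the walk has weight at most $10\lambda_i$. This is trivial for the first value of $\lambda$, and follows from (iii) at $2\lambda_i$ for later values. Hence $\mathrm{opt}_u(t)\le X+10\sum_i\lambda_i\le81X$. ∎

We now call Lemma 6 repeatedly. Requests that are visited often can all be served together, and a few of the calls will recover enough of the remaining weight.

Let $U$ be the total weight, which we may assume is positive. Put
$$\mu_0=\frac1{8\gamma U},\qquad R=32\gamma\lceil\log_2(1/\mu_0)\rceil.$$
Give each request a multiplier $\mu_j=\mu_0$. In each of $R$ rounds, apply Lemma 6 to the weights $u_j\mu_j$. Then halve $\mu_j$ if $j$ was visited, and otherwise replace it by $\min\{1,(1+\frac1{4\gamma})\mu_j\}$. These weights can be scaled to integers of $O(R)$ bits.

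Let $v_j$ be the number of rounds that visit $j$, and let $H=\{j:v_j>R/(40\gamma)\}$.

*Recovering the weight.* Let $M_j\le R$ be the sum of the multipliers used for $j$ over all rounds. Let $Z_j\le v_j$ be their sum over the rounds that visit $j$. The last multiplier is nonnegative, so $Z_j/2\le\mu_0+M_j/(4\gamma)$. Equivalently,
$$\gamma Z_j\le M_j/2+2\gamma\mu_0.\tag{3}$$

Suppose $j\notin H$. In a round with $\mu_j<2/3$, either $j$ is visited or its multiplier grows by the full factor $1+\frac1{4\gamma}$. Every $4\gamma$ such increases give a factor of at least two, and the multiplier never exceeds one. The number of rounds with $\mu_j<2/3$ is therefore at most
$$v_j+4\gamma\bigl(v_j+\log_2(1/\mu_0)\bigr)\le R/4.$$
It follows that $M_j\ge R/2$ for $j\notin H$.

Let $S$ be a set of requests attaining $\mathrm{opt}_u(t)$. Sum the guarantee of Lemma 6 over all rounds, and apply (3) on $H$:
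$$\sum_{j\in S}u_jM_j\le\gamma\sum_ju_jZ_j\le\frac12\sum_{j\in H}u_jM_j+\gamma\sum_{j\notin H}u_jv_j+\frac14.$$
The terms for $S\cap H$ are at least as large on the left as on the right, so we may remove them. This gives
$$\frac R2\,u(S\setminus H)\le\frac R2\,u(H\setminus S)+\gamma\sum_{j\notin H}u_jv_j+\frac14,$$
and hence
$$u(S)\le u(H)+\sum_{j\notin H}u_j\frac{2\gamma v_j}{R}+\frac1{2R}.\tag{4}$$

Choose $4\gamma$ rounds independently and uniformly. They visit $j\notin H$ with probability $1-(1-v_j/R)^{4\gamma}\ge2\gamma v_j/R$. By conditional expectations, we can find in time $\tilde O(N)$ a choice whose visited weight outside $H$ is at least the sum in (4). Weights are integers, so these rounds together with $H$ account for weight at least $u(S)$.

*Visiting all of $H$.* Form the lines of $H$ and cut them into $t'$-pieces. Since $a_j\le t'$, there are $O(n)$ pieces, and each request owns parts of at most four. Give the last piece of each line to its keeper.

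Make a full piece adjacent to a vehicle if, in some round, that vehicle visits a request owning part of the piece. This bipartite graph has $O(nR)$ edges. By (1), a vehicle can serve any adjacent piece by a tour of length at most $4t'$.

Consider $x$ full pieces with $y$ neighboring vehicles. Their owners have total size at least $xt'/2$, and each owner is visited in more than $R/(40\gamma)$ rounds. Lemma 3 gives
$$\frac{R}{40\gamma}\cdot\frac{xt'}2\le Ryt',\qquad\text{so}\qquad y\ge\frac{x}{80\gamma}.$$

Replace each vehicle by $160\gamma$ copies. Every set of pieces now has at least twice as many neighbors as members. For any matching, the set of pieces reached by an alternating search from an unmatched piece therefore doubles at each step, until the search finds a free copy. So an augmenting path of length $O(\log N)$ exists whenever a piece is unmatched.

Each phase of the Hopcroft–Karp algorithm [15] takes linear time and increases the length of a shortest augmenting path. It thus matches all full pieces in $O(\log N)$ phases.

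Each vehicle now has at most $160\gamma+1$ pieces and $4\gamma$ chosen tours. Their concatenation has length $O(t)$. This proves Theorem 2. ∎

## 4 Point-to-Point Requests

We can now prove the main result.

**Theorem 7.** *There is an absolute constant $\rho$ such that every instance without release times has a schedule that is both $\rho$-prompt and $\rho$-frugal. Such a schedule can be computed in expected time $\tilde O(N)$.*

By Lemma 1, it suffices to treat point instances. Write $\mathrm{Cover}(t,u,A)$ for Theorem 2 applied to the vehicles in $A$ and the currently unserved requests, with weights $u$. It does nothing if $A$ is empty. Set
$$K_1=14+2\kappa,\qquad K_2=(4K_1+7)(2K_1+2),\qquad K=K_1+\kappa K_2,\qquad b=K+1.$$

**Algorithm 1.** Compute the sizes $a_j$ and the lines for the set of all requests. These stay fixed. A piece is *open* if it contains the position of an unserved request. For levels $t=b,b^2,\dots$, do the following until all requests are served.

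1. *Claim.* Locate each open $t$-piece at an unserved request positioned in it. Match these pieces to the whole fleet by Lemma 4, with radius $2t$. Each matched vehicle *claims* its piece and serves the unserved requests positioned in it. Let $A_t$ be the set of matched vehicles.
2. *Cover.* Run $\mathrm{Cover}(t,w,A_t)$ and then $\mathrm{Cover}(t,a,A_t)$, serving the visited requests.
3. *Clean up.* Let $\Phi_t$ be the part of the lines that, at the end of Step 2, is owned by unserved requests and lies in no piece claimed so far. Call an open $t$-piece $P$ *stale* if $|P\cap\Phi_t|<t/2$, where $|\cdot|$ denotes length. Let $u$ be the indicator of the unserved requests positioned in stale pieces. Run $\mathrm{Cover}(K_2t,u,A_t)$, serving the visited requests.

Each vehicle performs its tours in the order in which they were created.

A tour in Step 1 has length at most $14t$. So a vehicle in $A_t$ drives at most $K_1t$ in Steps 1 and 2, and at most $Kt$ in the whole level. Other vehicles do not move at this level. Over all levels before $t$, a vehicle drives at most $Kt/(b-1)=t$.

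Lemma 4 gives the following property.

> $(\ast)$ If a $t$-piece is still open after Step 1, then $A_t$ contains every vehicle whose depot is within $t$ of some point of that piece.

For a comparison schedule, let $\Lambda(t)=\sum_{i:L_i^*>t}L_i^*$ be the total length of its routes that are longer than $t$.

**Lemma 8.** *For every comparison schedule, after Step 2 of level $t$, the served weight is at least $W^*(t)$ and $|\Phi_t|\le2\Lambda(t)$.*

*Proof.* By $(\ast)$, every vehicle within distance $t$ of an unserved request belongs to $A_t$. Restricting the two calls to $A_t$ therefore does not reduce their optima.

The first call serves at least the weight of those unserved requests that have $C_j^*\le t$. This proves the first claim.

The second call serves at least the size of those unserved requests that lie on comparison routes of length at most $t$. The size left over is thus at most the size on the longer routes. By Lemma 3, this is at most $\Lambda(t)$. Each request $j$ owns length $2a_j$, which gives the second claim. ∎

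**Lemma 9.** *At the end of level $t$, every open $t$-piece $P$ satisfies $|P\cap\Phi_t|\ge t/2$.*

*Proof.* We show that the vehicles in $A_t$ can serve all stale pieces by tours of length at most $K_2t$. Theorem 2 then ensures that Step 3 serves all of them.

Assign a stale last piece to its keeper, who belongs to $A_t$ by $(\ast)$.

Now let $P$ be a stale full piece. More than half of it lies outside $\Phi_t$. Each such point lies in a piece claimed at an earlier level or is owned by a served request. Charge the point to one vehicle that claimed such a piece or served that request.

Suppose a point $x$ is charged to vehicle $i$. There are three cases.

- For an earlier claim, $c(r_i,x)\le7t/b\le t$.
- For a request served at an earlier level, (1) gives $c(r_i,x)\le t$.
- For a request served at this level, $i\in A_t$, and (1) gives $c(r_i,x)\le K_1t$.

By $(\ast)$, we have $i\in A_t$ in every case. Moreover, $i$ can serve $P$ by a tour of length at most $(2K_1+2)t$.

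A vehicle's earlier claims have total length at most $t$. It has driven at most $(K_1+1)t$ so far. By Lemma 3, the requests it has served own length at most $2(K_1+1)t$. Its total charge is therefore at most $(2K_1+3)t$.

Consequently, any $q$ stale full pieces charge at least $q/(4K_1+6)$ vehicles. By Hall's theorem, each of these pieces can be assigned to a vehicle that it charges, with at most $4K_1+6$ pieces per vehicle. Including a possible last piece, each vehicle needs length at most $K_2t$. ∎

*Proof of Theorem 7.* Once $t$ is at least twice the total edge length, some schedule serves every request by time $t$. By Lemma 8, the algorithm has then finished. So there are logarithmically many levels.

At each level at most $n$ pieces are open. Every claim serves a request, so at most $n$ pieces are ever claimed. Hence $\Phi_t$ is a union of $O(n)$ intervals, and the stale pieces can be found by sorting. The total time is $\tilde O(N)$.

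*Promptness.* No request can be served before time one. Given $\tau\ge1$, choose a level $t\in[\tau,b\tau]$. All work through that level is done by time $2Kt$. Lemma 8 gives $W(2bK\tau)\ge W^*(\tau)$.

*Frugality.* Let $\Phi_1$ consist of all the lines. Sizes are positive integers, so the conclusion of Lemma 9 holds initially with $t=1$. The sets $\Phi_1,\Phi_b,\Phi_{b^2},\dots$ are decreasing.

A piece claimed at level $s$ contains an $(s/b)$-piece that was open at the end of the previous level. By Lemma 9, it therefore contains length at least $s/(2b)$ of $\Phi_{s/b}$. It contains none of $\Phi_s$. The pieces claimed at one level are disjoint, so
$$s|A_s|\le2b\bigl(|\Phi_{s/b}|-|\Phi_s|\bigr).$$
Summing over levels $s>t$, for any $t\in\{1,b,b^2,\dots\}$, gives
$$\text{total mileage at levels above }t\ \le\ 2bK|\Phi_t|.\tag{5}$$

Fix $\ell$ and a comparison schedule, and put $\theta=\mathrm{top}_\ell(L^*)/\ell$.

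If $\theta<1$, fewer than $\ell$ comparison routes are nonempty. Lemma 3 gives $|\Phi_1|\le2\,\mathrm{top}_\ell(L^*)$. By (5), even the total mileage is at most $4bK\,\mathrm{top}_\ell(L^*)$.

Otherwise, choose a level $t\in[\theta,b\theta]$. Every comparison route longer than $t$ is among the $\ell$ longest, so $\Lambda(t)\le\mathrm{top}_\ell(L^*)$. Each vehicle drives at most $2Kt$ through level $t$. By (5) and Lemma 8,
$$\mathrm{top}_\ell(L)\le2K\ell t+4bK\Lambda(t)\le6bK\,\mathrm{top}_\ell(L^*).$$
Lemma 1 now gives the theorem with $\rho=30bK$. ∎

It matters that mileage includes the rides. Take one vehicle at $r$, a vertex $y$ at distance one from $r$, and a vertex $x$ at distance $D$ from both. There are rides $r\to x$ and $x\to y$, and $D$ point requests at $y$. The only way to avoid empty driving has total latency $\Omega(D^2)$, whereas the optimum is $O(D)$. So empty distance cannot be approximated together with latency.

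## 5 Release-Time Constraints

With release times, a platform can save distance by waiting for requests to accumulate. Let $T=\max\{2,\max_jT_j\}$. The next two theorems determine the resulting conflict up to constant factors.

**Theorem 10.** *For every integer $\alpha\ge2$, one can compute in expected time $\tilde O(N)$ a schedule that is $O(\alpha)$-prompt and $O(1+\log T/\log\alpha)$-frugal.*

In particular, $\alpha=2$ gives a near-linear-time constant approximation for every variant of minimum latency considered in [9].

**Theorem 11.** *For all integers $\alpha\ge2$ and $h\ge1$, there is an instance with one vehicle, $T=(8\alpha)^h$, and at most $T$ unit-weight requests, in which every $\alpha$-approximation for total latency has mileage at least $\frac{\log T}{4\log(8\alpha)}$ times the minimum.*

### 5.1 Upper Bound: Proof of Theorem 10

Let $h=\lceil\log_\alpha T\rceil$. For $e=1,\dots,h$, apply Theorem 7 to the requests with $T_j\le\alpha^e$, ignoring their release times. Call the result $\Sigma_e$. For $e<h$, keep only the requests that $\Sigma_e$ completes by time $\rho\alpha^e$, and then return each vehicle to its depot. This takes time at most $2\rho\alpha^e$.

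Start $\Sigma_e$ at time $2\rho\alpha^e$. Its requests have been released by then, and consecutive runs do not overlap. Finally, remove repeated requests and unnecessary waiting. Since $p_j\ge c(s_j,d_j)$, this increases no latency or mileage.

Given $t\ge1$, let $e$ be the smallest index with $\alpha^e\ge t$, or $h$ if there is none. Then $\alpha^e\le\alpha t$. Every request that a comparison schedule completes by time $t$ belongs to the instance for $\Sigma_e$. So $\Sigma_e$ serves weight at least $W^*(t)$ within time $\rho t$ of its start, before any truncation. Hence $W(3\rho\alpha t)\ge W^*(t)$.

Deleting requests from a comparison schedule increases no mileage. Each run, including its return trips, therefore contributes at most $2\rho\,\mathrm{top}_\ell(L^*)$ to $\mathrm{top}_\ell(L)$. The schedule is $2\rho h$-frugal. ∎

### 5.2 Lower Bound: Proof of Theorem 11

Take a triangle with unit edges on the depot and two vertices $x,y$. Put $\beta=8\alpha$. For $e=1,\dots,h$, release $\beta^{h-e}$ requests of duration zero at each of $x$ and $y$ at time $\beta^e$. There are at most $4\beta^{h-1}\le T$ requests.

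Waiting until time $T$ and then visiting both vertices gives mileage two. Crossing between $x$ and $y$ immediately after each release gives total latency at most
$$\sum_{e=1}^h\beta^{h-e}(2\beta^e+1)\le3h\beta^h.$$

Suppose a schedule has mileage below $h/2$. Then in more than half of the intervals $[\beta^e,\beta^{e+1})$, it serves no request at one of $x$ and $y$. For each such interval, $\beta^{h-e}$ of the requests released at time $\beta^e$ have latency at least $\beta^{e+1}$. The total latency exceeds $h\beta^{h+1}/2=4\alpha h\beta^h$, which is more than $\alpha$ times the optimum.

Every $\alpha$-approximation therefore has mileage at least $h/2$. This is $h/4$ times the minimum. ∎
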